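\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Group Testing under Unequal Dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In group testing with dilution noise, each defective in a pool fails to act with probability $q$. Larger pools offset this noise, and $\mathcal{O}(d\log n/(1-q))$ non-adaptive tests identify $d$ defectives among $n$ items. We ask whether the offset survives when each defective has its own unknown dilution probability, and $q$ is only an upper bound. For $d=\Theta(n^\theta)$ with $\theta\in(0,1)$, we determine the worst-case number of tests for exact recovery, for every $q<1$, every false positive rate $\epsilon\le 1/2$ and every number of stages, up to factors depending only on $\theta$. Without false positives, unequal dilution does not change the order. With them, lightly diluted defectives mask heavily diluted ones. For fixed $q$ and $\epsilon\ge 1-q$, and large $n$, the optimal multiple of $d\log n$ is of order $\epsilon(1-q)^{-2}$ in one stage, $\epsilon^{1/3}(1-q)^{-4/3}$ in two stages, and $(1-q)^{-1}$ in three or more. The upper bound is attained by Bernoulli designs that learn a separate density for each item. The converse holds for all designs and decoders.
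\end{abstract}

\maketitle

\section{Introduction}
Group testing seeks a set $\D$ of $d$ defectives in a population of $n$ items by testing pools of items. Under \emph{dilution noise}, each defective in a pool is independently overlooked with probability $q$, and the test is positive if some defective is not overlooked. Arpino, Grometto and Bandeira \cite{agb} showed that this noise can be offset through the design. They place each item in each test with probability $\alpha/d$, where $\alpha=\log 2/(1-q)$, and recover $\D$ from $\mathcal{O}(d\log n/(1-q))$ non-adaptive tests. The earlier bound of \cite{atia}, for fixed $\alpha$, has $(1-q)^2$ in the denominator.

The offset relies on all defectives being diluted at the same rate. In a medical application, however, specimens carry very different loads, and one can at best know the dilution level $q$ of the weakest specimen that must be detected. Stronger specimens saturate large pools. If half of the defectives are never diluted, a test in the above design is negative with probability at most $2^{-1/(2(1-q))}$. This leads to the question studied here: \emph{can dilution still be offset when $q$ is only an upper bound on the dilution levels of the defectives?}

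We answer this question for $d=\Theta(n^\theta)$, $\theta\in(0,1)$, allowing a false positive rate $\epsilon\in[0,1/2]$ and $r$ stages of testing. Write $p=1-q$. Up to factors depending only on $\theta$, the optimal number of tests for exact recovery, in the worst case over the dilution levels, is
\begin{equation}\label{eq:intro}
\frac{d\log n}{p}\left(1+\frac{\epsilon/p}{(\log n)^{a_r}}\right)^{1/(2^r-1)}+\frac{\epsilon\log n}{p^2},
\end{equation}
where $a_1=0$ and $a_r=2^{r-2}-1$ for $r\ge2$. This holds for large $n$, uniformly in $p$, $\epsilon$ and $r$.

The answer is therefore yes when $\epsilon=\mathcal{O}(p)$. When $p$ is much smaller than $\epsilon$, the offset is lost for every non-adaptive design, and it is regained in steps. For fixed $p\le\epsilon$ and large $n$, the dependence on $p$ is $p^{-2}$ with one stage, $p^{-4/3}$ with two, and $p^{-1}$ with three. In particular, lowering the dilution noise on some of the defectives can raise the optimal number of non-adaptive tests by an unbounded factor.

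\section{Related Work}
Dilution effects in pooled tests were studied by Hwang \cite{hwang}. For a common activation probability $p$, Atia and Saligrama \cite{atia} obtained the bound $\mathcal{O}(d\log n/p^2)$, and Cheraghchi et al.\ \cite{cheraghchi} obtained $\mathcal{O}(d\log n/p^3)$ with a simple decoder. Sejdinovic and Johnson \cite{sj} combined dilution with false positives, as we do. They noted that $\alpha=1/p$ maximises a leading term of the relevant mutual information. The work closest to ours is \cite{agb}, which proves the bound $\mathcal{O}(d\log n/p)$ for the $\mathtt{NCOMP}$ decoder of Chan et al.\ \cite{chan}, and a converse of the same order for its Bernoulli design.

Cheng, Jaggi and Zhou \cite{cjz} give non-adaptive bounds for every monotone test function, and Aldridge \cite{aldridge} studies adaptive converse bounds for general noise. In both works the law of an outcome depends only on the number of defectives in the pool, which excludes unequal dilution. For noise of fixed strength acting on the outcomes, Scarlett \cite{scarlett} uses a few stages to improve the constant in front of $d\log n$. We refer to \cite{survey} for a survey. We know of no earlier bounds on the trade-off between tests and stages under item-dependent dilution.

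Two features of \eqref{eq:intro} have precedents in sequential statistics. Lorden \cite{lorden} showed that three-stage hypothesis tests can be asymptotically efficient while two-stage tests are not. Grids generated by repeated square roots, which produce exponents with denominator $2^r-1$, are central to the batched bandit bounds of Perchet et al.\ \cite{perchet} and Gao et al.\ \cite{gao}. Our converse borrows such a grid, along with the idea of changing measure one stage at a time. It must also handle the dependence between items created by pooling, and the fact that exact recovery is decided by a polynomially small fraction of the defectives.

\section{Problem Setup}\label{setup}
An \emph{instance} consists of a set $\D\subseteq\{1,\dots,n\}$ of size $d$ and an activation probability $p_j\in[p,\bar p]$ for each $j\in\D$, where $0<p\le\bar p\le1$. Thus $j$ is diluted with probability $1-p_j\le q:=1-p$. We put $p_j=0$ for $j\notin\D$. Given the past, a test of a pool $T$ is negative with probability
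\begin{equation}\label{eq:model}
(1-\epsilon)\prod_{j\in T}(1-p_j),
\end{equation}
where $\epsilon\in[0,1/2]$. The model of \cite{agb} is the case $\bar p=p$, $\epsilon=0$, and the question in the introduction concerns $\bar p=1$.

An \emph{$r$-stage algorithm} knows $n,d,p,\bar p,\epsilon$, but not the instance. In each stage it chooses a list of pools, using earlier outcomes and private randomness, and then observes their outcomes. The length of the list may also depend on earlier outcomes. After stage $r$ it outputs $\hat\D$, and it errs if $\hat\D\ne\D$. It \emph{uses $N$ tests} if the total number of tests never exceeds $N$. Non-adaptive testing is the case $r=1$. Let $N_r$ be the least $N$ for which some $r$-stage algorithm has error probability at most $1/2$ on every instance.

Throughout, $d=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$, logarithms are natural, and $L=\log n$. The parameters $p,\bar p,\epsilon,r$ may depend on $n$. All $o(1)$ terms, and all thresholds implicit in ``for large $n$'', are uniform in these four parameters. With $a_r$ as in \eqref{eq:intro}, define
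\begin{gather*}
\rho=\frac{\min\{\epsilon,\bar p\}}{p},\qquad
\Gamma_r(x)=\left(1+\frac{x}{L^{a_r}}\right)^{1/(2^r-1)},\\
\Psi_r=\frac{dL}{p}\,\Gamma_r(\rho)+\frac{\epsilon L}{p^2}.
\end{gather*}
The next two sections show that $N_r=\Theta(\Psi_r)$.

\section{Achievability Bounds}
We would like to give defective $j$ its own design parameter $\alpha_j\approx1/p_j$. Algorithm \ref{alg} learns these parameters from stage to stage. Like $\mathtt{NCOMP}$, it treats each item separately by counting the negative tests that contain it. The function $\Phi_{j,k}(s)\ge1$ measures how badly the hypothesis $p_j=s$ fits the first $k$ stages, and the next design parameter is $\min_s\Phi_{j,k}(s)/s$. An item whose record fits no value of $s$ therefore receives extra tests. Such items are rare enough for this to be affordable, and the extra tests correct for misleading early estimates.

The parameters of the algorithm are
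\[
\rho_0=\frac{\bar p}{p},\qquad \ell=6L,\qquad
m=512\,\ell\left(\frac{d\,\Gamma_r(\rho_0)}{p}+\frac1{p^2}\right),\qquad
m_k=\lceil2^{k-r}m\rceil .
\]
Each $\Phi_{j,k}$ is piecewise quadratic, so the minimisation over $s$ is elementary.

\begin{algorithm}
\caption{Item-Dependent Bernoulli Testing}\label{alg}
\begin{algorithmic}[1]
\State Initialise $\Phi_{j,0}\equiv1$ for every item $j$
\For{$k=1,\dots,r$}
  \For{every item $j$}
    \State $\alpha_{j,k}\gets\min_{s\in[p,\bar p]}\Phi_{j,k-1}(s)/s$
    \State $\pi_{j,k}\gets\min\{\alpha_{j,k}/d,\,1/2\}$ and $v_{j,k}\gets4^{k-r}m\,\pi_{j,k}$
  \EndFor
  \State Run $512m_k$ tests, including each $j$ independently with probability $\pi_{j,k}$
  \State Abort if fewer than $m_k$ of these tests are negative
  \For{every item $j$}
    \State $\mathcal{G}_{j,k}\gets$ the number of the first $m_k$ negative tests that contain $j$
    \State $X_{j,k}\gets1-\mathcal{G}_{j,k}/(m_k\pi_{j,k})$
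    \State $\Phi_{j,k}(s)\gets\max\{\Phi_{j,k-1}(s),\ v_{j,k}\operatorname{dist}(X_{j,k},[s/2,s])^2\}$
  \EndFor
\EndFor
\State Return $\hat\D=\{j: X_{j,k}>\sqrt{\ell/v_{j,k}}\text{ for some }k\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
Let $d=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. There is a numerical constant $C$ such that the following holds for large $n$. For all $0<p\le\bar p\le1$, $\epsilon\in[0,1/2]$ and $r\ge1$, some $r$-stage algorithm uses at most $C\Psi_r$ tests and errs with probability at most $5/n$ on every instance.
\end{theorem}

\begin{proof}
We first show that, for any false positive rate up to $3/4$, error probability $5/n$ is attained with
\begin{equation}\label{eq:core}
\mathcal{O}\left(\frac{dL}{p}\,\Gamma_r(\rho_0)+\frac{L}{p^2}\right)
\end{equation}
tests. The last step of the proof deduces the theorem from this.

We may assume $4^{r-1}\le\rho_0$. Otherwise we use only $r'$ stages, where $r'$ is the largest integer with $4^{r'-1}\le\rho_0$, and note that $\Gamma_{r'}(\rho_0)\le(1+4^{r'})^{1/(2^{r'}-1)}\le5$.

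The quantities $\Phi_{j,k}$, $\alpha_{j,k}$, $\pi_{j,k}$ and $v_{j,k}$ are non-decreasing in $k$, and $\alpha_{j,1}=1/\bar p$. Hence $m\pi_{j,1}\ge256\ell/p\ge\ell\rho_0$, which gives
\begin{equation}\label{eq:vlarge}
v_{j,k}\ge\ell,\qquad 2^{k-r}m\ge2^k\ell .
\end{equation}
The number of tests is $512\sum_km_k\le2048m$, which is of the order \eqref{eq:core}.

\medskip\noindent
\textbf{Independence of the items:}
Consider an idealised run that never aborts, and instead continues stage $k$ until $m_k$ negative tests have appeared. It agrees with the real run unless the latter aborts. By \eqref{eq:model}, conditionally on a stage-$k$ test being negative, the items belong to it independently, with probabilities
\[
\tilde\pi_{j,k}=\frac{\pi_{j,k}(1-p_j)}{1-\pi_{j,k}p_j}\le\pi_{j,k}.
\]
Given the earlier stages, the counts $\mathcal{G}_{j,k}\sim\Bin(m_k,\tilde\pi_{j,k})$ are therefore independent. Moreover, $\pi_{j,k}$ depends only on the earlier counts of item $j$. So in the idealised run the $n$ sequences $(\mathcal{G}_{j,k})_{k\le r}$ are independent.

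Given the earlier stages, $X_{j,k}$ has mean
\[
x_{j,k}=\frac{p_j(1-\pi_{j,k})}{1-\pi_{j,k}p_j}\in[p_j/2,\,p_j]
\]
and variance at most $1/(m_k\pi_{j,k})\le2^{k-r}/v_{j,k}$. Let $\mathcal{E}$ be the event that
\[
|X_{j,k}-x_{j,k}|\le\sqrt{\ell/v_{j,k}}\qquad\text{for all }j,k.
\]
By \eqref{eq:vlarge} and \eqref{eq:chernoff}, a given pair $(j,k)$ violates this with probability at most $2\exp(-2^{r-k}\ell/3)$. Summing gives $\PP[\mathcal{E}^c]\le4/n$.

\medskip\noindent
\textbf{The pools do not saturate:}
For $j\in\D$ let $F_j=\Phi_{j,r-1}(p_j)$. These variables are independent, and
\[
F_j\le\max\Big\{1,\ \max_{k<r}v_{j,k}(X_{j,k}-x_{j,k})^2\Big\}.
\]
Thus $\EE F_j\le1+\sum_{k<r}2^{k-r}\le2$, and $F_j\le\ell$ on $\mathcal{E}$. Hoeffding's inequality, applied to the variables $\min\{F_j,\ell\}$, gives
\[
\PP\Big[\mathcal{E}\text{ holds and }\sum_{j\in\D}F_j>3d\Big]\le e^{-2d/\ell^2}.
\]
Taking $s=p_j$ in the definition of $\alpha_{j,k}$ shows that $\pi_{j,k}p_j\le F_j/d$ for every $k\le r$. So $\sum_jF_j\le3d$ implies $\sum_j\pi_{j,k}p_j\le3$ in every stage.

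The condition $\sum_j\pi_{j,k}p_j\le3$ is determined before stage $k$. When it holds, the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ shows that each test of that stage is negative with probability
\[
(1-\epsilon)\prod_j(1-\pi_{j,k}p_j)\ge\tfrac1{256}.
\]
By \eqref{eq:lower}, the stage then causes an abort with probability at most $e^{-m_k/4}$. By \eqref{eq:vlarge}, these probabilities sum to at most $2n^{-3}$. For large $n$ we conclude that, with probability at least $1-5/n$, the algorithm does not abort and $\mathcal{E}$ holds. We show that $\hat\D=\D$ in this case.

\medskip\noindent
\textbf{False positives:}
If $j\notin\D$, then $x_{j,k}=0$ for all $k$, so $j\notin\hat\D$ on $\mathcal{E}$.

\medskip\noindent
\textbf{False negatives:}
Suppose $j\in\D\setminus\hat\D$, and drop the index $j$. We claim that
\begin{equation}\label{eq:goal}
v_r>16\ell/p^2 .
\end{equation}
On $\mathcal{E}$ this gives $X_r\ge p/2-\sqrt{\ell/v_r}>\sqrt{\ell/v_r}$, contradicting $j\notin\hat\D$.

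If $\pi_r=1/2$, then $v_r=m/2$ and \eqref{eq:goal} holds. Otherwise $v_k=4^{k-r}M\alpha_k$ for all $k$, where
\[
M=\frac md=\frac{K\ell}{p}\qquad\text{for some }K\ge512\,\Gamma_r(\rho_0).
\]
For $r=1$ we have $K\ge512\rho_0$, so $v_1=M/\bar p\ge512\ell/p^2$.

Now let $r\ge2$. Choose $s$ attaining the minimum that defines $\alpha_r$, and put $F=\Phi_{r-1}(s)\ge1$, so that $\alpha_r=F/s$. By the definition of $\Phi_{r-1}$,
\begin{equation}\label{eq:fit}
s/2-\sqrt{F/v_k}\le X_k\le s+\sqrt{F/v_k}\qquad(1\le k\le r-1).
\end{equation}
Since $X_{r-1}\le\sqrt{\ell/v_{r-1}}$, we obtain $s\le4\sqrt{\ell F/v_{r-1}}$. As $v_{r-1}=M\alpha_{r-1}/4$, this says that
\begin{equation}\label{eq:laststep}
\alpha_r^2\ge\frac{MF\alpha_{r-1}}{64\ell}.
\end{equation}

Suppose first that $\alpha_{r-1}\ge1/(4s)$. Then $F\alpha_{r-1}\ge\alpha_r/4$, and \eqref{eq:laststep} gives $\alpha_r\ge M/(256\ell)$. Hence $v_r\ge M^2/(256\ell)\ge1024\ell/p^2$.

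Suppose instead that $\alpha_{r-1}<1/(4s)$. For $1\le k\le r-2$, write $\alpha_{k+1}=F'/s'$ with $F'=\Phi_k(s')\ge1$. Then $s'/2-\sqrt{F'/v_k}\le X_k$. Combining this with the upper bound in \eqref{eq:fit} and dividing by $F'$,
\[
\frac1{\alpha_{k+1}}=\frac{s'}{F'}\le2s+4\sqrt{\frac F{v_k}}
\le\frac1{2\alpha_{k+1}}+4\sqrt{\frac F{v_k}} .
\]
Thus $\alpha_{k+1}^2\ge v_k/(64F)$. In terms of $\beta_k=2^{10}4^{r-k}F\alpha_k/M$, this reads $\beta_{k+1}^2\ge\beta_k$. Since $\beta_1\ge1/(M\bar p)$, we get
\[
\frac{2^{12}F\alpha_{r-1}}{M}=\beta_{r-1}\ge(M\bar p)^{-2^{2-r}}.
\]
Insert this into \eqref{eq:laststep}, and use $v_r=M\alpha_r$ and $M\bar p=K\ell\rho_0$. The result is
\[
\frac{p^2v_r}{\ell}\ge2^{-9}K^2\ell^{1/2}(K\ell\rho_0)^{-2^{1-r}}
=2^{-9}\left(\frac{K^{2^r-1}\ell^{a_r}}{\rho_0}\right)^{2^{1-r}}.
\]
Since $\Gamma_r(\rho_0)^{2^r-1}\ge\rho_0/\ell^{a_r}$, the right side is at least $2^{-9}\cdot512^{3/2}>16$. This proves \eqref{eq:goal}, and hence \eqref{eq:core}.

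\medskip\noindent
\textbf{Dependence on $\epsilon$:}
Let $\eta=\max\{p,\epsilon\}$ and $h=\lceil1/(4\eta)\rceil$. Run each test $h$ times within its stage, and call it positive if any repetition is positive. This simulates the model in which each $x\in\{\epsilon,p,\bar p,p_j\}$ is replaced by $x'=1-(1-x)^h$. We have $\epsilon'\le h\epsilon\le3/4$ and $\bar p'\le\min\{1,h\bar p\}$. Since $hp\le5/4$, we also have $p'\ge1-e^{-hp}\ge hp/2$. Therefore
\[
\frac{\bar p'}{p'}\le\frac{2\min\{4\eta,\bar p\}}{p}\le8\max\{1,\rho\},
\qquad\text{so}\qquad \Gamma_r(\bar p'/p')\le9\,\Gamma_r(\rho).
\]
Apply \eqref{eq:core} to the simulated model and multiply by $h$. The number of actual tests is
\[
\mathcal{O}\left(\frac{dL}{p}\,\Gamma_r(\rho)+\frac{L}{hp^2}\right),
\]
which is $\mathcal{O}(\Psi_r)$ because $1/h\le4(p+\epsilon)$.
\end{proof}

When $\epsilon\le dp$, the first term of $\Psi_r$ dominates. The rate $\log_2\binom nd/N$ of the algorithm is then $\Omega\big((1-\theta)(1-q)/\Gamma_r(\rho)\big)$.

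\section{Converse Bounds}
The following bound places no restriction on the pools, the sizes of the stages or the decoder.

\begin{theorem}\label{thm:conv}
Let $d=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. There is a constant $c=c(\theta)>0$ such that the following holds for large $n$. For all $0<p\le\bar p\le1$, $\epsilon\in[0,1/2]$ and $r\ge1$, every $r$-stage algorithm that uses at most $c\Psi_r$ tests errs with probability at least $4/5$ on some instance.
\end{theorem}

We bound the average error under explicit distributions on instances, so it suffices to consider deterministic algorithms. Put $b=-\log(1-\epsilon)$ and $\lambda=-\log(1-p)$, and call $-\log(1-p_j)$ the \emph{intensity} of item $j$. When the intensities are finite, the outcome of a pool $T$ has the law of $\one\{\Poi(\mu_T)>0\}$, where $\mu_T$ is $b$ plus the total intensity of $T$.

We begin with the part of the bound that holds for equal dilution and any number of stages. Its proof is the usual combination of Fano's inequality with a genie who reveals some defectives, as in \cite{atia,aldridge}.

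\begin{lemma}\label{lem:base}
For large $n$, an adaptive algorithm with error probability at most $4/5$ on every instance whose defectives all have $p_j=p$ uses at least $c_0(dL/p+\epsilon L/p^2)$ tests, where $c_0=c_0(\theta)>0$.
\end{lemma}

\begin{proof}
Take $d$ disjoint groups of $g=\lfloor n/d\rfloor$ items, and choose one defective $U_i$ uniformly and independently in each group. Let $Q$ be an independent, uniformly random subset of $\{1,\dots,d\}$. Put $\mathcal{S}=(Q,(U_i)_{i\in Q})$; the algorithm does not see $\mathcal{S}$. Let $P_e$ be the average error probability and $y_1,\dots,y_N$ the outcomes. Applying Fano's inequality for each value of $Q$ and averaging,
\[
(1-P_e)\,\frac d2\log g-\log2\le\sum_{t=1}^N I(U;y_t\mid y_1,\dots,y_{t-1},\mathcal{S}).
\]

We claim that each term on the right is at most $4p$. For $p>1/2$ this holds because $y_t$ is binary. For $p\le1/2$, let $Z$ be the number of defectives in the $t$-th pool, and let $Z'$ be the number of those revealed by $\mathcal{S}$. Then $Z'$ is a function of the conditioning variables. Mutual information is at most the expected divergence from any reference law determined by those variables. So by data processing and \eqref{eq:poisson}, the term is at most
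\[
\EE\,\KL\big(\Poi(b+\lambda Z)\,\|\,\Poi(b+2\lambda(Z'+1))\big)
\le\lambda\,\EE\left[\frac{Z^2}{2Z'+2}-2Z+2Z'+2\right].
\]
Given $Z$, we have $Z'\sim\Bin(Z,1/2)$ and $\EE[1/(2Z'+2)\mid Z]\le1/(Z+1)$. The last display is thus at most $2\lambda\le4p$. Since $\log g\sim(1-\theta)L$, it follows that $N=\Omega(dL/p)$.

If $\epsilon<p$, this proves the lemma. If $\epsilon\ge p$, repeat the argument with $Q=\{2,\dots,d\}$ and reference law $\Poi(b+\lambda Z')$. Now $|Z-Z'|\le1$, so each term is at most $\lambda^2/b\le4p^2/\epsilon$. The left side becomes $(1-P_e)\log g-\log2$, and $N=\Omega(\epsilon L/p^2)$ follows.
\end{proof}

The main argument uses $r+1$ levels of intensity, from level $0$ (strongest) to level $r$ (weakest). Defectives of one level cannot all be tested heavily without sharing pools with one another. We show that many of the weakest defectives resemble level $k-1$ just before stage $k$, for every $k$. In each stage they are then either tested too little or pooled with stronger defectives.

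\begin{proof}[Proof of Theorem \ref{thm:conv}]
Write $\Gamma=\Gamma_r(\rho)$. By Lemma \ref{lem:base}, it suffices to prove a lower bound of order $dL\Gamma/p$ when $\Gamma\ge32$. In this case $\rho>1$, so $p<\epsilon\le1/2$, $b>0$ and $\lambda\le2p$. Put
\[
K=\Gamma/4\ge8,\qquad \nu=\frac{\lambda}{KL},\qquad J=\lfloor d/2\rfloor,\qquad \xi=10^{-6}\theta .
\]
Fix an $r$-stage algorithm that uses
\begin{equation}\label{eq:N}
N\le\xi^2J/\nu
\end{equation}
tests. The right side is at least $\xi^2JL\Gamma/(8p)$, so it is enough to show that the algorithm succeeds with probability at most $1/8+o(1)$. We let it observe the Poisson counts themselves, which can only help. From now on, ``outcomes'' means these counts.

\medskip\noindent
\textbf{The levels:}
Let $\kappa_r=\kappa_{r-1}=L$, and $\kappa_k=4^{k-r+2}$ for $1\le k\le r-2$. Define
\[
u_r=KL,\qquad u_{k-1}=u_k^2/\kappa_k\quad(1\le k\le r),\qquad \lambda_k=\nu u_k .
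\]
Then $\lambda_r=\lambda$. Since $\kappa_k\le L$, downward induction gives $\lambda_{k-1}\ge K\lambda_k\ge8\lambda_k$.

If $r=1$, then $u_0/u_r=K$. If $r\ge2$, then $u_{r-2}=K^4L$, and induction gives $u_{r-2-i}=4^{2^i-i-1}(K^4L)^{2^i}$ for $0\le i\le r-2$. In both cases,
\[
\frac{\lambda_0}{\lambda}\le(2K)^{2^r-1}L^{a_r}\le\big(\Gamma^{2^r-1}-1\big)L^{a_r}=\rho .
\]
By Bernoulli's inequality, $\lambda_0\le\rho\lambda\le-\log(1-\rho p)$. Since $\rho p=\min\{\epsilon,\bar p\}$, we have $\lambda_0\le b$, and each $\lambda_k$ corresponds to an activation probability in $[p,\bar p]$.

For $1\le k\le r$, put $w_k=\xi4^{r-k}/\nu$ and $t_k=w_k/\lambda_{k-1}$. Then $t_{k+1}\ge2t_k$ and $\lambda_k^2t_k=\xi4^{r-k}\kappa_k$. Hence
\begin{equation}\label{eq:info}
\lambda_k^2\sum_{i=1}^kt_i\le
\begin{cases}32\xi,&k\le r-2,\\ 8\xi L,&k\in\{r-1,r\}.\end{cases}
\end{equation}

\medskip\noindent
\textbf{The random instance:}
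Fix $J$ disjoint ordered triples of items. Each triple $B=(B_1,B_2,B_3)$ independently receives a state $\omega_B=(x,k)\in\{1,2,3\}\times\{0,\dots,r\}$ with probability $\gamma_k/3$, where
\[
\gamma_0=2^{-r},\qquad \gamma_k=2^{k-r-1}\quad(1\le k\le r).
\]
In state $(x,k)$, the item $B_x$ is non-defective. The other two items are defectives of \emph{level} $k$, meaning that they have intensity $\lambda_k$. If $d$ is odd, one further fixed item is a defective of level $r$. All other items are non-defective, so $|\D|=d$. We write $\PP_{B,\sigma}$ and $\EE_{B,\sigma}$ for probability and expectation given $\omega_B=\sigma$.

\medskip\noindent
\textbf{Exposure:}
Let $Z_k(T)$ be the number of level-$k$ defectives in a set $T$. For $j\in B$, define the \emph{exposure} of $j$ in stage $k$ as
\[
W_{j,k}=\sum_{T\ni j}\frac1{1+Z_{k-1}(T\setminus B)},
\]
where the sum runs over the pools of stage $k$, with multiplicity. It is a function of the states of the triples other than $B$ and of the outcomes of stages $1,\dots,k-1$.

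If a stage-$k$ pool contains $z\ge1$ defectives of level $k-1$, the denominator for each of them is at least $\max\{1,z-1\}\ge z/2$. Therefore, always,
\begin{equation}\label{eq:budget}
\sum_{j\text{ of level }k-1}W_{j,k}\le2N .
\end{equation}
The next lemma says that little is learned about items of small exposure.

\begin{lemma}\label{lem:lr}
Fix a triple $B$, an integer $0\le k\le r$, and two states $\sigma,\sigma'$ whose levels are at least $k$. Let $\Delta\subseteq B$ be the set of items whose intensities differ between $\sigma$ and $\sigma'$. Let $\Lambda$ be the likelihood ratio of the outcomes of stages $1,\dots,k$ under $\omega_B=\sigma$ against $\omega_B=\sigma'$, given the other states. Let $G$ be an event, determined by those outcomes and the other states, on which $W_{j,i}\le w_i$ for all $j\in\Delta$ and $i\le k$. Then
\[
\EE_{B,\sigma}[\Lambda\one_G]\le
\begin{cases}2,&k\le r-2,\\ n^{72\xi},&k\in\{r-1,r\}.\end{cases}
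\]
\end{lemma}

\begin{proof}
For $k=0$ we have $\Lambda=1$. Otherwise let $\mu_T,\mu_T'$ be the means of a pool $T$ under the two states. Put $V=\sum_T(\mu_T-\mu_T')^2/\mu_T'$, summed over the pools of the first $k$ stages. Applying the identity in \eqref{eq:poisson} one test at a time gives $\EE_{B,\sigma}[\Lambda e^{-V}]=1$.

Let $T$ be a pool of stage $i$. Since $|\Delta|\le3$ and $b\ge\lambda_{i-1}$,
\[
(\mu_T-\mu'_T)^2\le3\lambda_k^2\,|T\cap\Delta|,\qquad
\mu_T'\ge\lambda_{i-1}\big(1+Z_{i-1}(T\setminus B)\big).
\]
On $G$ it follows that
\[
V\le3\lambda_k^2\sum_{i\le k}\sum_{j\in\Delta}\frac{W_{j,i}}{\lambda_{i-1}}\le9\lambda_k^2\sum_{i\le k}t_i .
\]
The lemma now follows from \eqref{eq:info}, because $e^{288\xi}\le2$.
\end{proof}

Call a triple $B$ \emph{masked} if $W_{j,k}\le w_k$ for all $j\in B$ and $k\le r-1$, and in addition $W_{j,r}\le w_r$ for $j\in\{B_1,B_2\}$. This event is determined by the other states and the outcomes of the first $r-1$ stages. We single out the three states
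\[
\sigma_0=(3,r-1),\qquad\sigma_1=(1,r),\qquad\sigma_2=(2,r).
\]

\medskip\noindent
\textbf{Most triples in state $\sigma_0$ are masked:}
For $1\le k\le r$ let
\[
e_{B,k}=\sum_{x=1}^3\ \sum_{j\in B\setminus\{B_x\}}\PP_{B,(x,k-1)}[W_{j,k}>w_k].
\]
Taking expectations in \eqref{eq:budget} and using Markov's inequality gives $\frac13\gamma_{k-1}w_k\sum_Be_{B,k}\le2N$. By \eqref{eq:N} and $\gamma_{k-1}\ge2^{k-r-2}$,
\begin{equation}\label{eq:ebar}
\frac1J\sum_Be_{B,k}\le24\,\xi\,2^{k-r}.
\end{equation}

Fix $1\le k\le r-1$ and $j\in B$. Let $G$ be the event that $W_{j,k}>w_k$ while $W_{j',i}\le w_i$ for all $j'\in B$ and $i<k$. It is determined by the other states and the first $k-1$ stages. Choose $x$ with $B_x\ne j$, and apply Lemma \ref{lem:lr} with $k-1$ in place of $k$, $\sigma=\sigma_0$ and $\sigma'=(x,k-1)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\PP_{B,\sigma_0}[G]^2=\EE_{B,\sigma'}[\Lambda\one_G]^2
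&\le\PP_{B,\sigma'}[G]\;\EE_{B,\sigma'}[\Lambda^2\one_G]\\
&=\PP_{B,\sigma'}[G]\;\EE_{B,\sigma_0}[\Lambda\one_G]\le2e_{B,k}.
\end{align*}
Under $\PP_{B,\sigma_0}$, the condition on stage $r$ fails with probability at most $e_{B,r}$, by the definition of $e_{B,r}$. We sum over the first stage in which a condition fails and average over $B$. By \eqref{eq:ebar} and Jensen's inequality,
\begin{equation}\label{eq:masked}
\frac1J\sum_B\PP_{B,\sigma_0}[B\text{ is not masked}]
\le24\xi+3\sum_{k=1}^{r-1}\sqrt{48\,\xi\,2^{k-r}}\le\frac1{16}.
\end{equation}

Put $R=n^{100\xi}$. Let $\Lambda_B$ be the likelihood ratio of the first $r-1$ stages under $\omega_B=\sigma_0$ against $\omega_B=\sigma_1$. Lemma \ref{lem:lr} with $k=r-1$ gives
\begin{equation}\label{eq:lrsmall}
\PP_{B,\sigma_0}[B\text{ is masked and }\Lambda_B>R]\le n^{-28\xi}.
\end{equation}
Let $A$ be the number of masked triples in state $\sigma_0$ with $\Lambda_B\le R$.

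The number of triples in state $\sigma_0$ is binomial with mean $J_0=J\gamma_{r-1}/3\ge J/12$. It is thus at least $0.9J_0$ with probability $1-o(1)$. By \eqref{eq:masked} and \eqref{eq:lrsmall}, the expected number of these triples not counted by $A$ is at most $(1/16+o(1))J_0$. That number exceeds $J_0/2$ with probability at most $1/8+o(1)$. Hence
\begin{equation}\label{eq:A}
\PP[A\ge J/30]\ge7/8-o(1).
\end{equation}

\medskip\noindent
\textbf{Many triples in state $\sigma_1$ are masked:}
Let $S$ be the number of masked triples in state $\sigma_1$, and put $S_0=\lfloor J/R^2\rfloor$, which tends to infinity. Different triples may be masked in a highly dependent way, so a lower bound on $\EE S$ would not suffice. We use a switching argument instead.

Let $P(\omega,y)$ be the joint probability of the states $\omega$ and the outcomes $y$ of the first $r-1$ stages. Note that $y$ determines the pools of all $r$ stages. Suppose that $B$ is counted by $A(\omega,y)$, and obtain $\omega'$ by changing the state of $B$ to $\sigma_1$. Since $\gamma_{r-1}\le\gamma_r$ and $\Lambda_B\le R$,
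\[
P(\omega,y)\le R\,P(\omega',y).
\]

The exposures of the items of $B$ do not change, so $B$ is counted by $S(\omega',y)$. The change removes two defectives of level $r-1$ and creates two of level $r$, and level $r$ does not appear in any exposure. Thus no exposure decreases, and no other triple becomes masked. It follows that
\[
S(\omega',y)\le S(\omega,y)+1 .
\]
The map $(\omega,y,B)\mapsto(\omega',y,B)$ is injective. Summing over those of its arguments with $S(\omega,y)<S_0$ gives
\[
\EE[A\,\one\{S<S_0\}]\le R\;\EE[S\,\one\{S\le S_0\}]\le RS_0\le J/R .
\]
So $\PP[A\ge J/30,\ S<S_0]\le30/R$, and \eqref{eq:A} yields
\begin{equation}\label{eq:S}
\PP[S\ge S_0]\ge7/8-o(1).
\end{equation}

\medskip\noindent
\textbf{Masked triples cause an error:}
Let $\Lambda_B'$ be the likelihood ratio of all $r$ stages under $\omega_B=\sigma_1$ against $\omega_B=\sigma_2$. These states differ only at $B_1$ and $B_2$. Hence Lemma \ref{lem:lr} applies with $k=r$, and gives
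\[
\PP_{B,\sigma_1}[B\text{ is masked and }\Lambda'_B>R^4]\le R^{-3}.
\]
Let $S'$ be the number of masked triples in state $\sigma_1$ with $\Lambda_B'\le R^4$. Then $\EE[S-S']\le J/R^3=o(S_0)$. Together with \eqref{eq:S}, this shows that $\PP[S'\ge S_0/2]\ge7/8-o(1)$.

Now let $y$ denote the outcomes of all $r$ stages, with joint probability $P(\omega,y)$. Suppose that the algorithm is correct at $(\omega,y)$ and that $B$ is counted by $S'(\omega,y)$. Obtain $\omega''$ by changing the state of $B$ to $\sigma_2$. Then $P(\omega,y)\le R^4P(\omega'',y)$.

The pair $(\omega'',y)$ determines $B$, because $B$ is the only triple on which the output $\hat\D(y)$ is wrong for $\omega''$. Hence the map $(\omega,y,B)\mapsto(\omega'',y)$ is injective, and
\[
\EE\big[S'\,\one\{\hat\D=\D\}\big]\le R^4 .
\]
We conclude that
\[
\PP[\hat\D=\D]\le\PP[S'<S_0/2]+\frac{2R^4}{S_0}
\le\frac18+o(1)+\mathcal{O}\Big(\frac{n^{600\xi}}{d}\Big)=\frac18+o(1),
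\]
since $600\xi<\theta$. This completes the proof.
\end{proof}

\section{Discussion}
Theorems \ref{thm:ach} and \ref{thm:conv} give $c\Psi_r\le N_r\le C\Psi_r$ for $d=\Theta(n^\theta)$ and large $n$. The number of stages affects the order only when $\rho=\min\{\epsilon,\bar p\}/p$ is large. If $\epsilon=0$, the order $d\log n/(1-q)$ of \cite{agb} is attained non-adaptively, however unequal the dilution is. The same is true if $\bar p=p$ and $\epsilon\le dp$. The loss comes from unequal dilution and false positives acting together.

Take $\bar p=1$ and $1\le\epsilon/p\le\log n$, a range that contains every fixed pair $p\le\epsilon$ once $n$ is large. Then
\[
N_1\asymp\frac{\epsilon\,d\log n}{(1-q)^2},\qquad
N_2\asymp\frac{\epsilon^{1/3}\,d\log n}{(1-q)^{4/3}},\qquad
N_r\asymp\frac{d\log n}{1-q}\quad(r\ge3),
\]
with constants depending only on $\theta$. The squared dependence on $1-q$ that \cite{agb} removed under equal dilution is thus unavoidable for non-adaptive testing in this model. Knowing the distribution of the dilution levels does not remove it, since the converse uses a fixed distribution, which for $r=1$ has only two levels.

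More stages are needed when the dilution grows quickly with $n$. For $\bar p=1$ and $1\le\epsilon/p\le d$, the formula for $\Gamma_r$ shows that the number of stages needed to reach the fully adaptive order $d\log n/(1-q)$ is
\[
\log_2\left(1+\frac{\log(\epsilon/p)}{\log\log n}\right)+\mathcal{O}(1).
\]
For instance, if $\epsilon>0$ and $r$ are fixed and $1-q=n^{-\beta}$ with $0<\beta<\theta$, then $N_r$ equals $d\,(1-q)^{-2^r/(2^r-1)}$ up to logarithmic factors.

We have not optimised the constants, and the sharp ones remain unknown even for $r=1$. The switching argument uses the polynomial growth of $d$, so the trade-off for $d=n^{o(1)}$ is also left open.

\section{Appendix}
We use the following standard bounds. If $X$ is binomial with $\EE X\le\mu$, and $0<\delta\le1$, then
\begin{equation}\label{eq:chernoff}
\PP\big[|X-\EE X|>\delta\mu\big]\le2e^{-\delta^2\mu/3}.
\end{equation}
If $X$ is binomial with $\EE X\ge\mu$, then
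\begin{equation}\label{eq:lower}
\PP[X\le\mu/2]\le e^{-\mu/8}.
\end{equation}
If $f_\mu$ is the mass function of $\Poi(\mu)$ and $\mu'>0$, then
\begin{equation}\label{eq:poisson}
\sum_{y\ge0}\frac{f_\mu(y)^2}{f_{\mu'}(y)}=e^{(\mu-\mu')^2/\mu'},\qquad
\KL\big(\Poi(\mu)\,\|\,\Poi(\mu')\big)\le\frac{(\mu-\mu')^2}{\mu'}.
\end{equation}
The identity follows by summing the exponential series, and it implies the inequality by Jensen's inequality.

\end{document}
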